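# A Short Proof of the Regret and Constraint Violation Bounds for Distributed Event-Triggered Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yi, Wen, Cao, Johansson, Chai and Yang bounded the dynamic network regret and the network cumulative constraint violation of an event-triggered primal–dual algorithm with two-point bandit feedback. This paper gives a short, self-contained proof of both of their theorems, with the same algorithm, assumptions and parameters. The projection inequality is expanded one neighbor at a time, which produces a negative quadratic term for every communication link. These terms control the disagreement and the movement of all agents by the triangle inequality along a path, so no estimate on products of mixing matrices is needed. The violation bound then follows from the same inequality as the regret bound, by telescoping the dual update.

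## I. INTRODUCTION

In online convex optimization, a decision maker commits to a point before the current loss is known, and is judged by regret against a comparator sequence [1]. In the bandit version only function values are observed, and gradients are estimated from one query [2] or two queries [3]. Inequality constraints can be enforced in the long run instead of at every iteration [4]. For time-varying constraints and a single decision maker, virtual queues give short analyses [5], [6].

Over a network, the analysis must also control the disagreement among agents. Yi et al. [7] treat time-varying constraints on time-varying directed graphs with a regularized primal–dual algorithm. Event-triggered communication, used for distributed online optimization in [8], is added to that algorithm in [9] for full-information feedback, and by Zhang et al. [10] for two-point bandit feedback. The main result of [10], its Theorem 1, is the subject of this paper.

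The proof in [10] imports three lemmas and the proof of a fourth from [7], and its central lemma takes 28 further numbered displays. Two devices account for most of this length. First, the consensus recursion is unrolled and estimated through the geometric convergence of products of mixing matrices. Second, a free Lagrange multiplier is carried through the consensus estimates and optimized at the end. The analysis in [11] avoids the second device by changing the dual update, so it concerns a different algorithm, and it retains the first. Unrolling is also the method presented in the recent monograph [12, Sec. 2.3].

This paper removes both devices while leaving the algorithm unchanged.

- The consensus analysis is replaced by a path inequality that holds for arbitrary points of the decision set (Lemma 1). It bounds disagreement and movement together.
- One inequality bounds the sum of the regret, the dual energy and the squared link lengths (Lemma 4). Dropping the last two terms gives the regret bound. Bounding the regret trivially from below gives the violation bound (Lemma 5).
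- Theorems 1 and 2 of [10] both follow by substituting the step-sizes. No lemma from [7], [9] or [10] is used. Beyond elementary convexity, the only outside fact needed is the divergence theorem on a ball.

The ingredients have antecedents. The decrease of a sum of squares under averaging is the basis of the consensus analysis of Nedić et al. [13]. Applying Cauchy–Schwarz along paths is the classical way to prove a discrete Poincaré inequality [14]. For a fixed symmetric mixing matrix, a related link energy appears in the penalty interpretation of decentralized gradient descent [15]. Bounding regret and a queue potential together is the drift-plus-penalty method of [5], [6], and squared step lengths are kept alongside the regret in [11]. The smoothing argument is from [2], [3], and the treatment of a moving comparator is from [1]. The contribution here is to obtain the link energy from the regret inequality itself and to use it in place of a mixing estimate. TABLE I compares the arguments.

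**TABLE I: Proof techniques in related works.**

| Reference | Setting | Control of disagreement | Control of violation |
|---|---|---|---|
| [5], [6] | Centralized | Not needed | Queue potential |
| [7] | Distributed, no triggering | Geometric mixing | Free multiplier |
| [11] | Distributed, no triggering | Geometric mixing | Different dual update |
| [9], [10] | Distributed, event-triggered | Geometric mixing | Free multiplier |
| This paper | As in [10] | Path inequality | Telescoping the dual update |

Section II sets up the problem, Section III states the algorithm and the theorems, and Section IV concludes. The Appendix contains the complete proofs. Since the algorithm is unchanged, the reader is referred to [10] for simulations.

**Notations:** Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_1$ is the $\ell_1$ norm, $\mathbf 1$ is an all-ones vector, and $\mathrm{col}$ stacks vectors. Vector inequalities are componentwise. The unit ball and sphere of $\mathbb R^p$ are $\mathbb B^p$ and $\mathbb S^p$. Projection onto $\mathbb K$ is $\mathcal P_{\mathbb K}$, and $[\cdot]_+$ is the componentwise positive part.

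## II. PROBLEM FORMULATION AND MOTIVATION

The setting is that of [10]. At iteration $t$, agent $i\in[n]$ chooses $x_{i,t}\in\mathbb X\subseteq\mathbb R^p$. It then observes values of a private loss $f_{i,t}:\mathbb X\to\mathbb R$ and a private constraint function $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$. Agents communicate over a directed graph $([n],\mathcal E_t)$ with mixing matrix $W_t$, where $(j,i)\in\mathcal E_t$ means that $i$ hears from $j$.

Put $f_t=\frac1n\sum_i f_{i,t}$, $g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$ and $m=\sum_i m_i$. Performance is measured by

$$\text{Net-Reg}(T,y_{[T]})=\frac1n\sum_{k=1}^n\sum_{t=1}^T\big(f_t(x_{k,t})-f_t(y_t)\big),\tag{1}$$

$$\text{Net-CCV}(T)=\frac1n\sum_{k=1}^n\sum_{t=1}^T\big\|[g_t(x_{k,t})]_+\big\|.\tag{2}$$

The comparator $y_{[T]}=(y_1,\dots,y_T)$ belongs to
$$\mathcal X_T=\{y_{[T]}\in\mathbb X^T: g_t(y_t)\le 0\text{ for all }t\in[T]\},$$
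and its path-length is $P_T=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|$. As in [10, Sec. II], $\mathcal X_T$ is assumed to contain a constant sequence for every $T$. The functions, graphs and comparator are arbitrary but fixed, and expectations are over the random directions drawn by the algorithm.

**Assumption 1.** There are positive constants $r,R,F_1,F_2$ with the following properties.

(i) $\mathbb X$ is closed and convex, and $r\mathbb B^p\subseteq\mathbb X\subseteq R\mathbb B^p$.

(ii) Each $f_{i,t}$ and each component of $g_{i,t}$ is convex. For $x,y\in\mathbb X$, $|f_{i,t}(x)-f_{i,t}(y)|\le F_1$ and $\|g_{i,t}(x)\|\le F_1$.

(iii) At every $x\in\mathbb X$ there are subgradients with $\|\partial f_{i,t}(x)\|\le F_2$ and $\|\partial g_{i,t}(x)\|\le F_2$. The columns of $\partial g_{i,t}(x)$ are subgradients of the components.

**Assumption 2.** There are $w\in(0,1)$ and an integer $B\ge1$ such that, for every $t$:

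(i) $[W_t]_{ij}\ge w$ when $(j,i)\in\mathcal E_t$ or $i=j$, and all other entries vanish.

(ii) All rows and columns of $W_t$ sum to one.

(iii) The graph $([n],\mathcal E_t\cup\dots\cup\mathcal E_{t+B-1})$ is strongly connected.

Both metrics evaluate one agent's functions at another agent's decision, so the agents must be shown to stay close. Their update directions contain dual variables that may grow with $t$. The usual argument, that bounded directions give disagreement of the order of the step-size, is therefore unavailable. This motivates extracting closeness from the regret inequality itself.

## III. THE EVENT-TRIGGERED PRIMAL–DUAL ALGORITHM WITH TWO-POINT BANDIT FEEDBACK

### A. Algorithm Description

Write $h_{i,t}=[g_{i,t}]_+$. For a scalar or vector function $\phi$, the two-point estimator at iteration $t$ in direction $u\in\mathbb S^p$ is

$$\hat\partial\phi(x)=\frac p{\delta_t}\,u\,\big(\phi(x+\delta_tu)-\phi(x)\big)^\top.\tag{3}$$

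**Algorithm 1** (from [10]). Start from $\hat x_{i,1}=x_{i,1}\in(1-\xi_1)\mathbb X$ and $q_{i,1}=0\in\mathbb R^{m_i}$. For $t=1,2,\dots$, each agent $i$ draws an independent uniform direction $u_{i,t}\in\mathbb S^p$, uses it in (3), and computes

$$z_{i,t+1}=\sum_j[W_t]_{ij}\hat x_{j,t},\tag{4a}$$

$$\hat\omega_{i,t+1}=\hat\partial f_{i,t}(x_{i,t})+\hat\partial h_{i,t}(x_{i,t})\,q_{i,t},\tag{4b}$$

$$x_{i,t+1}=\mathcal P_{(1-\xi_{t+1})\mathbb X}\big(z_{i,t+1}-\alpha_{t+1}\hat\omega_{i,t+1}\big),\tag{4c}$$

$$b_{i,t}=h_{i,t}(x_{i,t})+\hat\partial h_{i,t}(x_{i,t})^\top(x_{i,t+1}-x_{i,t}),\tag{4d}$$

$$q_{i,t+1}=\big[(1-\beta_{t+1}\gamma_{t+1})q_{i,t}+\gamma_{t+1}b_{i,t}\big]_+.\tag{4e}$$

If $\|x_{i,t+1}-\hat x_{i,t}\|\ge\tau_{t+1}$, the agent sets $\hat x_{i,t+1}=x_{i,t+1}$ and broadcasts it. Otherwise it keeps $\hat x_{i,t+1}=\hat x_{i,t}$.

Throughout, $\{\alpha_t\}$ is positive and non-increasing, $\tau_t\ge0$, and

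$$\beta_t=t^{-\kappa},\qquad\gamma_t=t^{\kappa-1},\qquad\xi_t=\frac1{t+1},\qquad\delta_t=r\xi_t,\qquad\kappa\in(0,1).\tag{5}$$

### B. Performance Analysis

The main theorem ties the primal step-size to the thresholds. Constants in $\mathcal O(\cdot)$ never depend on $T$ or on the comparator.

**Theorem 1** ([10, Theorem 1]). *Let $\{\tau_t\}$ be non-increasing with $\tau_1>0$, and put $\Psi_t=\sum_{s=1}^t\tau_s$. Under Assumptions 1 and 2, Algorithm 1 with (5) and $\alpha_t=\sqrt{\Psi_t/t}$ satisfies, for all $T\ge1$ and $y_{[T]}\in\mathcal X_T$,*

$$\mathbf E[\text{Net-Reg}(T,y_{[T]})]=\mathcal O\Big(T^\kappa+\sqrt{\Psi_TT}+\sqrt{T/\Psi_T}\,P_T\Big),\tag{6}$$

$$\mathbf E[\text{Net-CCV}(T)]=\mathcal O\big(T^{1-\kappa/2}+\Psi_T^{1/4}T^{3/4}\big).\tag{7}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The projection (4c) leads to the inner product $\langle z_{i,t+1}-x_{i,t+1},\,x_{i,t+1}-y\rangle$. Expanding it into squares as it stands leaves the negative term $-\frac12\|x_{i,t+1}-z_{i,t+1}\|^2$ used in [10]. That term controls disagreement only through a mixing estimate. Here the average defining $z_{i,t+1}$ is taken outside the inner product first. Up to the triggering error, this leaves $-\frac12\sum_j[W_t]_{ij}\|x_{i,t+1}-x_{j,t}\|^2$, which contains the length of every link.

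**Remark 2.** For $\tau_t=t^{-\theta}$, the sum $\Psi_T$ has order $T^{1-\theta}$, $\log T$ or $1$ according as $0<\theta<1$, $\theta=1$ or $\theta>1$. For $\tau_t=c^{-t}$ with $c>1$, it has order $1$. Substitution in (6) and (7) gives Corollaries 1 and 2 of [10].

The same lemmas cover step-sizes chosen independently of the thresholds.

**Theorem 2** ([10, Theorem 2]). *Let $\theta_1,\theta_2\in(0,1)$, $\theta_3>\theta_1$, $\alpha_0>0$ and $\tau_0\ge0$ be fixed. Take $\alpha_t=\alpha_0t^{-\theta_1}$, $\tau_t=\tau_0t^{-\theta_3}$, and $\kappa=\theta_2$ in (5). Under Assumptions 1 and 2, Algorithm 1 satisfies, for all $T\ge1$ and $y_{[T]}\in\mathcal X_T$,*

$$\mathbf E[\text{Net-Reg}(T,y_{[T]})]=\mathcal O\Big(\alpha_0T^{1-\theta_1}+T^{\theta_2}+\frac{\tau_0}{\alpha_0}\sum_{t=1}^Tt^{\theta_1-\theta_3}+\frac{T^{\theta_1}(1+P_T)}{\alpha_0}\Big),\tag{8}$$

$$\mathbf E[\text{Net-CCV}(T)]=\mathcal O\big(\sqrt{\alpha_0}\,T^{1-\theta_1/2}+T^{1-\theta_2/2}\big).\tag{9}$$

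*Proof.* See Appendix C. ∎

**Remark 3.** The sum in (8) has order $T^{1+\theta_1-\theta_3}$, $\log T$ or $1$ according as $\theta_3$ is below, equal to or above $1+\theta_1$. These are the three regret cases in [10]. The violation bound there displays an additional term involving $\tau_0$, which is of lower order because $\theta_1<\min\{\theta_3,1\}$.

## IV. CONCLUSIONS

The bounds of [10] follow from one energy inequality once the projection step is expanded link by link. Connectivity is used only to find a path, and event-triggering enters only as an additive error in that expansion. The proof needs neither a convergence rate for consensus nor an auxiliary multiplier.

## APPENDIX

### A. Useful Lemmas

Assumptions 1 and 2 and the choices (5) are in force. The letter $C$ denotes a constant, possibly different at each occurrence, that depends only on $n,p,m,r,R,F_1,F_2,w,B,\kappa$.

Since $(1-\xi_t)\mathbb X+\xi_tr\mathbb B^p\subseteq\mathbb X$, all decisions, stored decisions and query points lie in $\mathbb X$. The triggering rule gives

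$$\|\hat x_{i,t}-x_{i,t}\|\le\tau_t.\tag{10}$$

The function $f_{i,t}$ and each component of $h_{i,t}$ are convex and $F_2$-Lipschitz. Hence $f_{i,t}$ and $h_{i,t}$ are $L$-Lipschitz with $L=F_2\max_i\sqrt{m_i}$, and their estimators (3) have norm at most $pL$. In particular, $\|b_{i,t}\|\le M:=F_1+2pLR$.

Define the spread of the decisions and the link energy by

$$D_t=\operatorname{diam}\{x_{i,t},\,x_{i,t+1}:i\in[n]\},\qquad e_t=\frac1{2n}\sum_{i,j}[W_t]_{ij}\|x_{i,t+1}-x_{j,t}\|^2,$$

and put

$$S_T=\sum_{t=1}^T\frac{e_t}{\alpha_{t+1}},\qquad A_T=\sum_{t=1}^T\alpha_t,\qquad q_t=\mathrm{col}(q_{1,t},\dots,q_{n,t}).$$

The first lemma takes the place of the consensus analysis.

**Lemma 1.** *For every $T\ge1$,*
$$\sum_{t=1}^TD_t\le2RB+2nB\sqrt{A_TS_T/w}.$$

*Proof.* Fix $t$ and form an undirected graph on $[n]\times\{t,\dots,t+B\}$. Join $(j,s)$ to $(i,s+1)$ whenever $[W_s]_{ij}>0$, and give this edge the length $\|x_{i,s+1}-x_{j,s}\|$. The positive diagonals connect all copies of each agent, so the graph is connected by Assumption 2(iii).

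Any two vertices are thus joined by a simple path with fewer than $n(B+1)\le2nB$ edges. The squared lengths of all edges sum to at most $\frac{2n}w\sum_{s=t}^{t+B-1}e_s$. The triangle and Cauchy–Schwarz inequalities along the path give

$$D_t^2\le\frac{4n^2B}w\sum_{s=t}^{t+B-1}e_s.$$

Since $\alpha_t\ge\alpha_{s+1}$ for $s\ge t$, it follows that $\sum_{t\le T-B+1}D_t^2/\alpha_t\le4n^2B^2S_T/w$. By Cauchy–Schwarz, $\sum_{t\le T-B+1}D_t\le2nB\sqrt{A_TS_T/w}$. Fewer than $B$ terms remain, each at most $2R$. ∎

The second lemma is the smoothing argument of [2], [3].

**Lemma 2.** *Let $\phi:\mathbb X\to\mathbb R$ be convex and $K$-Lipschitz, let $x\in(1-\xi_t)\mathbb X$ and $y\in\mathbb X$, and let $u$ in (3) be uniform on $\mathbb S^p$. Then*
$$\phi(x)-\phi(y)\le\mathbf E\langle\hat\partial\phi(x),x-y\rangle+2K\delta_t.$$

*Proof.* A Lipschitz function on a ball $\Omega$ is differentiable almost everywhere and satisfies $\int_\Omega\nabla\phi=\int_{\partial\Omega}\phi\,\nu$, where $\nu$ is the outer normal [16]. Take $\Omega=x+\delta_t\mathbb B^p$, whose surface-to-volume ratio is $p/\delta_t$, and let $x'$ be uniform in $\Omega$. Since $\mathbf Eu=0$, this identity reads $\mathbf E\,\hat\partial\phi(x)=\mathbf E\,\nabla\phi(x')$.

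By convexity, $\phi(x')-\phi(y)\le\langle\nabla\phi(x'),x'-y\rangle$ almost surely. Replacing $\phi(x')$ by $\phi(x)$, and $x'-y$ by $x-y$, costs at most $K\delta_t$ each. Now take expectations. ∎

The third lemma records three direct consequences of the dual update.

**Lemma 3.** *For all $i$ and $t$,*

$$\|q_{i,t}\|\le Mt^\kappa,\tag{11a}$$

$$\frac{\|q_{i,t+1}\|^2}{2\gamma_{t+1}}-\frac{\|q_{i,t}\|^2}{2\gamma_t}\le q_{i,t}^\top b_{i,t}+M^2\gamma_t,\tag{11b}$$

$$b_{i,t}\le\frac{q_{i,t+1}}{\gamma_{t+1}}-\frac{q_{i,t}}{\gamma_t}+\beta_tq_{i,t}.\tag{11c}$$

*Proof.* Put $\rho=t/(t+1)\in[\frac12,1)$ and $a=\rho q_{i,t}+\gamma_{t+1}b_{i,t}$. Then $q_{i,t+1}=[a]_+$, so $\|q_{i,t+1}\|\le\|a\|$ and $q_{i,t+1}\ge a$.

The vector $a$ is a convex combination of $q_{i,t}$ and $(t+1)^\kappa b_{i,t}$, which gives (11a) by induction.

For (11b), expand $\|q_{i,t+1}\|^2\le\|a\|^2$ and divide by $2\rho\gamma_{t+1}$. Then use $\frac12\le\rho\le1$, $\gamma_{t+1}\le\gamma_t$ and $\rho/\gamma_{t+1}=t(t+1)^{-\kappa}\le1/\gamma_t$.

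For (11c), divide $q_{i,t+1}\ge a$ by $\gamma_{t+1}$. Then use $q_{i,t}\ge0$ and $\rho/\gamma_{t+1}=1/\gamma_{t+1}-\beta_{t+1}\ge1/\gamma_t-\beta_t$. ∎

These three lemmas combine into the inequality behind both bounds.

**Lemma 4.** *For every $T\ge1$ and $y_{[T]}\in\mathcal X_T$,*

$$\mathbf E\Big[\text{Net-Reg}(T,y_{[T]})+\frac{\|q_{T+1}\|^2}{2n\gamma_{T+1}}+\frac{S_T}2\Big]\le C\Big(U_T+\frac{P_T}{\alpha_T}\Big),\tag{12}$$

*where*
$$U_T=T^\kappa+A_T+\frac1{\alpha_{T+1}}+\sum_{t=1}^T\frac{\tau_t+\xi_t}{\alpha_{t+1}}.$$

*Proof.* Let $\tilde y_t=(1-\xi_{t+1})y_t$, so that $\|\tilde y_t-y_t\|\le R\xi_t$.

**(i) Linearization.** Condition on the directions drawn before iteration $t$. This fixes $x_{i,t}$ and the convex function $\phi=f_{i,t}+q_{i,t}^\top h_{i,t}$. By (4b), $\hat\partial\phi(x_{i,t})=\hat\omega_{i,t+1}$, and feasibility gives $\phi(y_t)=f_{i,t}(y_t)$. By (11a), $\phi$ is $K$-Lipschitz with $K=L(1+Mt^\kappa)$, and $K\xi_t\le C\gamma_t$. Applying Lemma 2 with $y=\tilde y_t$, and using $\phi(\tilde y_t)\le\phi(y_t)+KR\xi_t$, gives

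$$\mathbf E\big[f_{i,t}(x_{i,t})-f_{i,t}(y_t)+q_{i,t}^\top h_{i,t}(x_{i,t})\big]\le\mathbf E\langle\hat\omega_{i,t+1},x_{i,t}-\tilde y_t\rangle+C\gamma_t.$$

By (4b) and (4d), on every sample path,
$$\langle\hat\omega_{i,t+1},x_{i,t}-x_{i,t+1}\rangle\le pLD_t+q_{i,t}^\top\big(h_{i,t}(x_{i,t})-b_{i,t}\big).$$
Therefore

$$\mathbf E\big[f_{i,t}(x_{i,t})-f_{i,t}(y_t)+q_{i,t}^\top b_{i,t}\big]\le\mathbf E\big[\langle\hat\omega_{i,t+1},x_{i,t+1}-\tilde y_t\rangle+pLD_t\big]+C\gamma_t.\tag{13}$$

**(ii) Projection, link by link.** Use the optimality condition of (4c) at $\tilde y_t$ together with (4a), and then use (10):

$$\begin{aligned}\alpha_{t+1}\langle\hat\omega_{i,t+1},x_{i,t+1}-\tilde y_t\rangle&\le\sum_j[W_t]_{ij}\langle\hat x_{j,t}-x_{i,t+1},\,x_{i,t+1}-\tilde y_t\rangle\\&\le\sum_j[W_t]_{ij}\langle x_{j,t}-x_{i,t+1},\,x_{i,t+1}-y_t\rangle+2R(\tau_t+R\xi_t).\end{aligned}$$

The last inner product equals
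$$\tfrac12\big(\|x_{j,t}-y_t\|^2-\|x_{i,t+1}-y_t\|^2-\|x_{i,t+1}-x_{j,t}\|^2\big).$$
Put $V_t(y)=\frac1{2n}\sum_i\|x_{i,t}-y\|^2$. Averaging over $i$ and using Assumption 2(ii) yields

$$\frac1n\sum_i\langle\hat\omega_{i,t+1},x_{i,t+1}-\tilde y_t\rangle\le\frac{V_t(y_t)-V_{t+1}(y_t)-e_t+2R(\tau_t+R\xi_t)}{\alpha_{t+1}}.\tag{14}$$

**(iii) Summation.** On $\mathbb X$, each $V_t$ is $2R$-Lipschitz and takes values in $[0,2R^2]$. Set $y_{T+1}=y_T$. Since $1/\alpha_t$ is non-decreasing, summation by parts gives

$$\sum_{t=1}^T\frac{V_t(y_t)-V_{t+1}(y_t)}{\alpha_{t+1}}\le\sum_{t=1}^T\frac{V_t(y_t)-V_{t+1}(y_{t+1})}{\alpha_{t+1}}+\frac{2RP_T}{\alpha_T}\le\frac{2R^2}{\alpha_{T+1}}+\frac{2RP_T}{\alpha_T}.\tag{15}$$

Average (13) over $i$ and sum over $t\le T$. On the left, use (11b) with $q_1=0$, and the bound $f_t(x_{k,t})\le\frac1n\sum_if_{i,t}(x_{i,t})+LD_t$, which holds for every $k$. On the right, use (14), (15) and $\sum_{t\le T}\gamma_t\le T^\kappa/\kappa$. The result is

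$$\mathbf E\Big[\text{Net-Reg}(T,y_{[T]})+\frac{\|q_{T+1}\|^2}{2n\gamma_{T+1}}+S_T\Big]\le(p+1)L\,\mathbf E\sum_{t=1}^TD_t+C\Big(U_T+\frac{P_T}{\alpha_T}\Big).$$

By Lemma 1 and the arithmetic–geometric mean inequality,
$$(p+1)L\sum_{t=1}^TD_t\le\frac{S_T}2+C(1+A_T).$$
Since $S_T$ is bounded for fixed $T$ and $1+A_T\le U_T$, subtracting $\mathbf E S_T/2$ proves (12). ∎

The last lemma reads the violation off (12).

**Lemma 5.** *If $U_t=\mathcal O(t)$, then $\mathbf E[\text{Net-CCV}(T)]=\mathcal O\big(T^{1-\kappa/2}+\sqrt{TA_T}\big)$.*

*Proof.* Apply (12) at each horizon $t$ to a constant feasible comparator. Its path-length is zero, and the regret is at least $-F_1t$. Hence $\mathbf E\|q_{t+1}\|^2=\mathcal O(t\gamma_{t+1})=\mathcal O(t^\kappa)$ and $\mathbf ES_t=\mathcal O(t)$. By Jensen's inequality and Lemma 1,

$$\mathbf E\|q_t\|_1=\mathcal O(t^{\kappa/2}),\qquad\mathbf E\sum_{t=1}^TD_t=\mathcal O\big(1+\sqrt{TA_T}\big).\tag{16}$$

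For any agents $i$ and $k$, Lipschitz continuity and (4d) give
$$0\le h_{i,t}(x_{k,t})\le b_{i,t}+(p+1)LD_t\mathbf 1.$$
Sum this over components, over $i$ and over $t$, and telescope with (11c). Since $\|\cdot\|\le\|\cdot\|_1$,

$$\sum_{t=1}^T\big\|[g_t(x_{k,t})]_+\big\|\le\frac{\|q_{T+1}\|_1}{\gamma_{T+1}}+\sum_{t=1}^T\beta_t\|q_t\|_1+m(p+1)L\sum_{t=1}^TD_t.$$

By (5) and (16), the first two terms have expectation $\mathcal O(T^{1-\kappa/2})$, and the third has expectation $\mathcal O(1+\sqrt{TA_T})$. Averaging over $k$ finishes the proof. ∎

### B. Proof of Theorem 1

The number $\alpha_t^2=\Psi_t/t$ is the running average of a nonnegative non-increasing sequence. It is therefore non-increasing, and

$$\tau_t\le\alpha_t^2,\qquad\xi_t\le\alpha_t^2/\tau_1,\qquad\alpha_{t+1}\ge\alpha_t/\sqrt2.$$

Thus $(\tau_t+\xi_t)/\alpha_{t+1}\le\sqrt2\,(1+1/\tau_1)\,\alpha_t$. Moreover,

$$A_T\le\sqrt{\Psi_T}\sum_{t=1}^Tt^{-1/2}\le2\sqrt{\Psi_TT},\qquad\frac1{\alpha_{T+1}}\le\sqrt{\frac{2T}{\Psi_T}}\le\frac{\sqrt{2\Psi_TT}}{\tau_1}.$$

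Hence $U_T=\mathcal O(T^\kappa+\sqrt{\Psi_TT})$. Dropping the two nonnegative terms on the left of (12) gives (6).

Since $\Psi_T\le\tau_1T$, also $U_T=\mathcal O(T)$. Lemma 5 and $\sqrt{TA_T}\le\sqrt2\,\Psi_T^{1/4}T^{3/4}$ give (7). ∎

### C. Proof of Theorem 2

Here $\alpha_{t+1}\ge\alpha_t/2$, $A_T\le\alpha_0T^{1-\theta_1}/(1-\theta_1)$ and $\sum_{t\le T}\xi_t/\alpha_t\le T^{\theta_1}/(\alpha_0\theta_1)$. Therefore

$$U_T=\mathcal O\Big(T^{\theta_2}+\alpha_0T^{1-\theta_1}+\frac{T^{\theta_1}}{\alpha_0}+\frac{\tau_0}{\alpha_0}\sum_{t=1}^Tt^{\theta_1-\theta_3}\Big),$$

and (12) gives (8). Since $\theta_3>\theta_1$, also $U_T=\mathcal O(T)$, and Lemma 5 gives (9). ∎
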